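# THE EXACT MINIMAX PROBABILITY OF SURE COVERAGE IN MULTIPLE CHANGE-POINT DETECTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Consider $n$ independent normal observations of unit variance whose mean is a step function, with jumps of size at least $\delta$ and segments of length at least $L\ge5$. An estimator achieves sure coverage if it finds the number of change points and places each within $L/2$ of its true position. Hao, Niu and Zhang (2013) showed that this is possible when $\delta^2L>32\log n$. For known $L$ and $\delta$, we determine the best probability $P^*$ that can be guaranteed, including its asymptotic constant. If $n/L\to\infty$, $\delta^2L\to\infty$, and $\delta$ is fixed or tends to $0$ or $\infty$, then $-\log P^*\sim\kappa\,(n/L)\,\bar\Phi(\delta\sqrt{L/8})$, where $\kappa$ is given by a variational formula. The transition from failure to success is therefore of Gumbel type, centered at $\delta^2L=16\log(n/L)-8\log\log(n/L)$. We also solve the problem under a bound on the number of change points, in a specified sparse range. There the constant has a closed form when $\delta\to0$. The optimal estimators retain the localization rate $\delta^{-2}$, but we do not show that they can be computed quickly.

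*Key words and phrases:* Average likelihood ratio, change-point detection, critical window, exact minimax constant, screening, sure coverage.

## 1. Introduction

Locating changes in the mean of a long sequence is a basic task in quality control, econometrics and genomics. The standard model is
$$Y_i=\theta_i+\varepsilon_i,\qquad \varepsilon_i\overset{i.i.d.}{\sim}\mathcal N(0,1),\qquad i=1,\dots,n, \tag{1.1}$$
where $\theta$ is constant on each $(\tau_j,\tau_{j+1}]$ and $0=\tau_0<\tau_1<\dots<\tau_{J+1}=n$. The noise variance is known and has been scaled to one. Let $\Theta(L,\delta)$ consist of the means whose segments have length at least $L$ and whose jumps have size at least $\delta$. Throughout, $L\ge5$ is an integer, $\bar\Phi$ and $\varphi$ are the standard normal tail and density, and
$$S^2=\delta^2L,\qquad N=n/L,\qquad p=\bar\Phi(S/\sqrt8).$$
The sure coverage event and its best guaranteed probability are
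$$\mathcal E=\{\hat J=J,\ |\hat\tau_i-\tau_i|<L/2\text{ for all }i\},\qquad P^*=\sup_{\hat\tau}\inf_{\theta\in\Theta(L,\delta)}\mathbf P_\theta(\mathcal E).$$
The supremum includes randomized estimators.

Hao, Niu and Zhang (2013, Theorem 2) studied the Screening and Ranking algorithm (SaRa) of Niu and Zhang (2012), tuned with $L$ and $\delta$. Under $S^2>32\log n$ they proved
$$\mathbf P_\theta(\mathcal E)>1-4\sqrt{2/\pi}\;nS^{-1}e^{-S^2/32},\qquad \delta^2(\hat\tau_i-\tau_i)=O_P(1). \tag{1.2}$$
Frick, Munk and Sieling (2014), Wang, Yu and Rinaldo (2020), Cho and Kirch (2022) and Verzelen et al. (2023) developed adaptive procedures whose signal requirements have the optimal order.

The closest work is Jang and Walther (2024), which finds sharp leading constants for detecting change points by confidence intervals. For equally spaced changes their boundary is $S^2\sim16\log N$, so the number 16 is not new. Davis and Walther (2026) give related results under false discovery rate control. These papers locate boundaries but do not evaluate the optimal probability of success. Exact risks are known for sparse normal means, where the coordinates can be treated separately (Butucea et al. (2018), Abraham, Castillo and Roquain (2024)). Change points cannot be treated separately, because removing one alters the jumps on both sides of it.

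We first determine $-\log P^*$ up to a factor $1+o(1)$, with no restriction on $J$. The result assumes that $N,S\to\infty$ and that $\delta$ is fixed or tends to $0$ or $\infty$. It replaces the bound in (1.2) by an asymptotic equality for the best possible estimator, and it keeps the localization rate.

Secondly, we impose $J\le K$. In the sparse range described in Theorem 2, the dominant errors concern isolated short segments, and the constant changes. When $\delta\to0$ it involves only the Gamma function.

Several tools are borrowed. Pairwise elimination of hypotheses goes back to Le Cam (1973) and Birgé (1983), and fitting under a bound on the residuals is used by Frick, Munk and Sieling (2014). Our screening step combines average likelihood ratios (Chan and Walther (2013)) with the two-threshold linking of Canny (1986). Its analysis uses a change of measure in the manner of Siegmund and Yakir (2000).

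Section 2 describes the estimators, Section 3 states their optimality, and Section 4 lists what remains open. The Appendix contains the proofs.

## 2. A Screening and Local Ranking Procedure

### 2.1. Signals and patterns

To remove boundary cases, extend the data on both sides by simulated unit-variance normal observations. Use a constant mean on each side, drawn uniformly from $[0,\delta/p^2]$. Except with probability $4p^2$, this creates jumps of size at least $\delta$ at $0$ and $n$. We condition on two such means. These two artificial change points are removed from the final output.

Rescale by putting $y(x)=Y_{\lceil Lx\rceil}/\delta$, and write $y=f+\xi$ for the corresponding mean and noise. For every $\phi\in L^2(\mathbb R)$, the Cauchy–Schwarz inequality shows that
$$\langle\xi,\phi\rangle\text{ is centered normal with variance at most }\|\phi\|^2/S^2. \tag{2.1}$$
A *signal* is a step function whose jumps lie in $L^{-1}\mathbb Z$, have size at least 1, and are at least 1 apart. Its *pattern* is its set of jump points.

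Merge two patterns into one increasing list, keeping repeated entries. The intervals between consecutive entries, including the two unbounded ones, are *gaps*. A gap is *short* if its length is at most $3/4$, and *long* otherwise. There is an *obstruction* at an entry $t$ in each of these cases:

1. The two gaps adjacent to $t$ are long.
2. Those two gaps are short, and the next gap on each side is long.
3. The two nearest gaps on each side of $t$ are short.

Suppose there is no obstruction. Cutting the list at its long gaps then leaves runs of two or four entries, which alternate between the patterns. Hence
$$\text{the patterns have equal size, and their $i$th points differ by at most }3/4. \tag{2.2}$$

### 2.2. The estimator

Fix an integer $\ell\ge24$. A *window* is an interval of length $\ell$ with integer ends. Its *core* is the closed interval left after removing length 6 from each end. Choose at most $N/(\ell-12)+1$ windows whose cores tile an interval containing $[0,N]$.

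Divide a window into cells of width $1/\lceil S^2\rceil$ and mark at most $2\ell$ of them. Let $\Pi$ be the projection onto functions that vanish on the marked cells and outside the window, and are constant on each remaining interval. Let $\|\xi\|_*$ be the maximum of $\|\Pi\xi\|$ over all markings. There are polynomially many markings in $S$, and the ranks are bounded. By (2.1) and the chi-squared tail bound, we can choose
$$\rho^2=\tfrac18+C_\ell S^{-2}\log S\qquad\text{so that}\qquad \mathbf P(\|\xi\|_*>\rho)\le p/S. \tag{2.3}$$
A signal $g$ is *plausible* in the window if $\|y-g\|_*\le\rho$.

Two patterns in a window are *compatible* if they have no obstruction at an entry in the core. A *local rule* maps the data in the window to a set of pairwise compatible patterns. It errs if that set omits the true pattern. We use a minimax local rule, whose error is bounded in Lemma A.3.

A *survivor* is a pattern in $[0,N]$ that contains $0$ and $N$ and satisfies two conditions in every window: its restriction is selected by the local rule, and that restriction is the pattern of a plausible signal. If there is no survivor, report no change points. Otherwise any two survivors satisfy (2.2), and their common size determines $\hat J$.

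Let $[\tau_i^-,\tau_i^+]$ be the range of the $i$th point among the survivors, in the original units. If $\tau_i^+-\tau_i^-<L/2$, let $\hat\tau_i$ maximize $|D_h(j)|$ over this range. Here
$$D_h(j)=h^{-1}\Big(\sum_{j<i\le j+h}Y_i-\sum_{j-h<i\le j}Y_i\Big),\qquad h=\lfloor L/2\rfloor,$$
is the SaRa statistic. Otherwise let $\hat\tau_i$ be an integer nearest to the midpoint of the range. Since $(3L/4+1)/2<L/2$ for $L\ge5$,
$$\mathcal E\text{ occurs whenever the true pattern is a survivor.} \tag{2.4}$$

### 2.3. Screening when the change points are sparse

Suppose it is known that $J\le K$. For a set $B$ of integers define
$$Z_j=L^{-1/2}\sum_{j<i\le j+L}Y_i,\qquad U_B=\frac K{4n}\sum_{j\in B}\big(e^{SZ_j}+e^{-SZ_j}\big)e^{-S^2/2}. \tag{2.5}$$
Fix a large integer $b$ and put $R=S^7$. For each $i$ with $0\le ib\le N$, let
$$B_i=\{j:(ib-1)L\le j<(ib+b+1)L\}.$$
Compute $U_{B_i}$ twice, each time after subtracting a baseline from the data. The left baseline is the average of the $\lceil S^6\rceil L$ observations ending at index $(ib-1)L$. The right baseline is the average of as many observations following index $(ib+b+2)L$. Place a *seed* at $ib$ if either value exceeds 1. Also place seeds at $0$ and $N$.

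A point $t\in[-1,N+1]\cap\mathbb Z/200$ is *flagged* if
$$\Big|2\int_t^{t+1/2}y-2\int_{t-1/2}^ty\Big|>1/4.$$
Retain a flag if it is joined to a seed by steps of length at most $2R$ through other flags. A window is *active* if its core is within distance 1 of a retained flag.

Now apply Section 2.2 with $\ell=24$, imposing its conditions only in active windows. Require every point of a survivor to lie in an active core. Statements (2.2) and (2.4) remain valid.

## 3. Optimality of the Procedure

Two elementary problems explain the results. First take a segment of length $2L$, and ask whether it has a jump of size $\delta$ at its center. The two best-fitting means are at distance $S/\sqrt2$, so the balanced test has error $p$. The second problem asks whether a long flat stretch contains a segment of length $L$ and height $\pm\delta$. This is the epidemic alternative of Arias-Castro, Donoho and Huo (2005). The first problem governs Theorem 1 and the second governs Theorem 2.

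We consider three regimes: $\delta\to0$, $\delta$ fixed, and $\delta\to\infty$. The limit of $\delta$ is denoted by $\delta_0\in[0,\infty]$.

### 3.1. An unrestricted number of change points

For $k\ge1$, let $\mathcal V_k$ be the set of vectors $\mu=(\mu_0,\dots,\mu_{k+2})$ whose increments $d_j=\mu_{j+1}-\mu_j$ satisfy
$$d_j=0\ \text{ or }\ |d_j|\ge1\quad(0\le j\le k+1),\qquad d_0d_{k+1}\ne0.$$
For $\mu,\mu'\in\mathcal V_k$, write $\mu\to\mu'$ if there is an $i\in\{1,\dots,k\}$ with these properties:

- $|d_i|=1$, and $\mu'$ is obtained by replacing $\mu_i$ and $\mu_{i+1}$ by their average.
- The increments at $i-1$ and $i+1$ are nonzero in both vectors.

We call this a *merge* at $i$. The merges are the edges of a graph on $\mathcal V_k$ with degrees at most $2k$. Let $\Lambda_k$ be the norm of its adjacency operator.

Given $W\ge0$, attach to $\mu$ offsets $u_0,\dots,u_{k+1}\in[0,W]$, with $u_j\le u_{j+1}$ whenever $d_jd_{j+1}\ne0$. Observe
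$$dX_j(s)=\{\mu_j1(s\le u_j)+\mu_{j+1}1(s>u_j)\}\,ds+dB_j(s),\qquad 0\le s\le W, \tag{3.1}$$
for $0\le j\le k+1$, where the $B_j$ are independent Brownian motions. Let $q_{\mu,u}$ be the density of these observations. For a finitely supported prior $\pi$ on pairs $(\mu,u)$, put $q_\mu=\sum_u\pi(\mu,u)q_{\mu,u}$ and define
$$\Psi(\pi)=2e^{W/16}\sum_{\mu\to\mu'}\int\sqrt{q_\mu q_{\mu'}},\qquad \kappa(\delta_0)=\sup_{k,W,\pi}\frac{\Psi(\pi)}{k+2}. \tag{3.2}$$
For $0<\delta_0<\infty$, the supremum is restricted to $W$ and offsets in $\delta_0^2\mathbb Z$. For $\delta_0=0$ there is no restriction. For $\delta_0=\infty$ we take $W=0$, which gives $\kappa(\infty)=\sup_k\Lambda_k/(k+2)$.

**Theorem 1.** *Suppose that $L\ge5$, $N\to\infty$ and $S\to\infty$, and that $\delta$ is fixed or tends to $0$ or $\infty$. Then*
$$-\log P^*\sim\kappa(\delta_0)\,N\,\bar\Phi(S/\sqrt8). \tag{3.3}$$
*The constants satisfy*
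$$1/\sqrt2\le\kappa(\infty)\le\sqrt3/2,\qquad \kappa(\infty)\le\kappa(\delta_0)\le\kappa(0)<\infty.$$
*Moreover, for the estimator of Section 2.2 with $\ell\to\infty$ slowly enough, there are events $\mathcal G\subset\mathcal E$ such that $-\log\inf_\theta\mathbf P_\theta(\mathcal G)$ is equivalent to the right side of (3.3), and*
$$\sup_{\theta,i}\mathbf P_\theta\big(\mathcal G\cap\{\delta^2|\hat\tau_i-\tau_i|>x\}\big)\le C/x+o(1),\qquad x>0, \tag{3.4}$$
*where $C$ is an absolute constant.*

**Corollary 1.** *Under the same assumptions, if $S^2=16\log N-8\log\log N+x+o(1)$ for a fixed real $x$, then*
$$P^*\to\exp\Big\{-\frac{\kappa(\delta_0)}{2\sqrt\pi}\,e^{-x/16}\Big\}.$$
*If $Np\to0$, then $1-P^*\sim2\kappa(\delta_0)\pi^{-1/2}NS^{-1}e^{-S^2/16}$.*

**Remark 1.** For an arbitrary sequence $\delta$, with $N,S\to\infty$, the proof places $-\log P^*/(Np)$ between $\kappa(\infty)-o(1)$ and $\kappa(0)+o(1)$. Thus $P^*\to1$ exactly when $S^2-16\log N+8\log\log N\to\infty$. In particular, sure coverage is attainable at $S^2=16\log N$.

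### 3.2. Sparse change points

Let $P_K^*$ be defined like $P^*$, with the additional restriction $J\le K$. Put
$$r=\lceil\delta^{-2}\rceil,\qquad \lambda=\frac S2+\frac1S\log\frac{4n}{Kr},\qquad p_K=\bar\Phi(S-\lambda).$$
Let $B$ be a two-sided Brownian motion. For $\alpha>0$, define $I$ in the three regimes $\delta_0=0$, $0<\delta_0<\infty$ and $\delta_0=\infty$, respectively, by
$$\int_{\mathbb R}e^{\sqrt2B(s)-\alpha|s|}ds,\qquad \frac1r\sum_{j\in\mathbb Z}e^{\sqrt2B(\delta^2j)-\alpha\delta^2|j|},\qquad 1.$$

**Theorem 2.** *Suppose that $L\ge5$, $S\to\infty$ and $K/S^2\to\infty$, that $\delta$ is fixed or tends to $0$ or $\infty$, and that*
$$\frac12+\frac{\log(N/K)}{S^2}\to\alpha\in(1-8^{-1/2},\,1).$$
*Then*
$$-\log P_K^*\sim\tfrac12A\,K\,\bar\Phi(S-\lambda),\qquad A=\alpha^{-1}\mathbf E(I^{\alpha-1}). \tag{3.5}$$
*In particular, $A=1/\Gamma(\alpha)$ if $\delta\to0$, and $A=1/\alpha$ if $\delta\to\infty$. The estimator of Section 2.3, with $b\to\infty$ slowly enough, attains (3.5) on events $\mathcal G\subset\mathcal E$ that satisfy (3.4).*

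**Remark 2.** If $K=N^{\beta+o(1)}$, then $Kp_K$ passes from infinity to zero at $S\sim(1+\sqrt\beta)\sqrt{2\log N}$, where $\alpha=1/(1+\sqrt\beta)$. Theorem 2 gives the whole transition for $0<\beta<(\sqrt8-1)^{-2}\approx0.299$.

## 4. Discussion

The two theorems evaluate the best sure coverage probability when the number of change points is unrestricted and when it is sufficiently small. Three questions remain. We have no closed form for $\kappa$. We do not find the constant for bounds $K$ outside the range of Theorem 2. Finally, the estimators use $L$, $\delta$ and the noise variance, and their local rule comes from a minimax theorem. Whether the same constants can be reached adaptively, or at the computational cost of the SaRa, is open.

## Appendix. Proofs

We begin with four lemmas. For an interval $V$, put
$$d_V(f,g)^2=\int_V\min(1,|f-g|)^2,\qquad h_t=1_{(t,t+1]}-1_{(t-1,t]},\qquad H(a,b)=\frac{ab}{a+b}.$$
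An *approximate obstruction* is defined like an obstruction, except that short means at most $0.76$ and long means more than $0.74$.

**Lemma A.1.** *There are absolute constants $\zeta_0,C>0$ with the following property. Let signals $f,g$ have an approximate obstruction at $t$, let $V\supset[t-4,t+4]$, and suppose $d_V(f,g)^2\le1/2+\zeta$ with $0<\zeta\le\zeta_0$. Then only one of the signals jumps at $t$, say $f$, with sign $s$. Both signals have jumps within $C\zeta$ of $t-1$ and of $t+1$, and*
$$d_V(f,\,g+sh_t/2)^2\le C\zeta. \tag{A.1}$$

*Proof.* Give each gap the value $\min(1,|f-g|)$, and give a gap of length zero the value 1. The lengths of two consecutive gaps add to at least 1, because two of any three consecutive entries belong to the same pattern. Their values also add to at least 1. Indeed, if both gaps have positive length, exactly one signal jumps between them. Consequently,
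$$\text{portions of lengths $a,b$ of consecutive gaps contribute at least $H(a,b)$ to }d_V^2. \tag{A.2}$$

In case 2, the short gaps lie in $[0.24,0.76]$ and have total length at least 1. Since $H(0.74,\cdot)$ is increasing and concave,
$$d_V^2\ge H(0.74,0.24)+H(0.74,0.76)>0.55.$$
In case 3, the four short gaps lie in $[0.24,0.76]$. Together with their two neighbors they form three pairs, so $d_V^2\ge3(0.24)(0.76)>0.54$. Both cases are excluded for small $\zeta_0$.

In case 1, let the gaps to the left and right of $t$ have lengths $a,a'>0.74$ and values $x,x'$. Since $H(2,0.74)>0.54$, both lengths are below 2. Let $e$ be the smaller of 1 and the length of the next gap on the left. If $e\ge0.85$, then
$$d_V^2\ge0.74x^2+(0.74+0.85)(1-x)^2\ge H(0.74,1.59)>0.504,$$
which is excluded. Thus $(1-a)_+\le e<0.85$, and it follows that
$$\frac{(1-a)_+}{4a}\le0.338\min(e,0.26)\le0.7\,e(1-e).$$
By (A.2), the left gap and the unit interval preceding it contribute at least
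$$ax^2+e(1-e)\ge x-\frac14+a\Big(x-\frac1{2a}\Big)^2+\frac{(a-1)_+}{4a}+0.3\,e(1-e).$$
Add the corresponding inequality on the right and use $x+x'\ge1$. This shows that $e$, $|a-1|$ and $(x-1/2)^2$ are $O(\zeta)$, and likewise on the right.

The two entries bounding the gap of length $e$ belong to different patterns. This proves the statement about $t-1$, and $t+1$ is symmetric. The two central gaps contribute at least $1/2-O(\zeta)$, so the rest of $V$ contributes $O(\zeta)$. On the central gaps $f-g$ equals $-s/2+O(\sqrt\zeta)$ and $s/2+O(\sqrt\zeta)$. This gives (A.1). ∎

In any window, marking the cells that contain jumps of $f$ or $g$ gives
$$d_V(f,g)^2\le\|f-g\|_*^2+2\ell/S^2 \tag{A.3}$$
for every subinterval $V$. Two plausible signals therefore satisfy $d_V^2\le1/2+\zeta$ with $\zeta=O(S^{-2}\log S)$.

**Lemma A.2.**

*(a) If $\mu\to\mu'$, and $q,q'$ are mixtures over offsets with total masses $a,a'$, then $e^{W/16}\int\sqrt{qq'}\le C\sqrt{aa'}$ for an absolute constant $C$.*

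*(b) For fixed $k$, we have $\Psi(\pi)\le(k+2)\kappa(\delta_0)+o(1)$, uniformly over $W$ and priors on the lattice $\delta^2\mathbb Z$.*

*(c) The inequalities for $\kappa$ in Theorem 1 hold.*

*Proof.* Let the merge be at $i$, and let $F,G$ be the drifts in (3.1) for $(\mu,u)$ and $(\mu',u')$. In process $i$ they differ by $1/2$ throughout. In process $i-1$ they differ by $1/2$ after both offsets, and by at least 1 between the offsets. Process $i+1$ is symmetric. Hence, over these three processes,
$$\int\min(1,|F-G|)^2\ge\frac W2+\frac{D_0}4,\qquad D_0=u_{i+1}-u_{i-1}+|u_{i-1}-u'_{i-1}|+|u_{i+1}-u'_{i+1}|. \tag{A.4}$$
The affinity $\int\sqrt{qq'}$ is subadditive in each argument and can only increase when observations are discarded. For two single drifts it equals $\exp(-\|F-G\|^2/8)$.

Group the offsets $(u_{i-1},u_i,u_{i+1})$ and $(u'_{i-1},u'_{i+1})$ by their integer parts. For a pair of groups with masses $a_g,a'_{g'}$, keep only these three processes and discard the five unit intervals containing the offsets. Each group then has a single drift. By (A.4), the affinity times $e^{W/16}$ is at most $C(a_ga'_{g'})^{1/2}e^{-D_0/32}$, with $D_0$ evaluated at any representatives. Since $u_{i-1}\le u_i\le u_{i+1}$, this kernel has bounded row and column sums. The Schur test gives (a).

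Part (b) follows from the definition when $\delta_0<\infty$. Suppose $\delta\to\infty$. When $d_j=0$, set $u_j=u_{j-1}$, which does not affect the law. Let $D$ be $D_0$ plus the sum of $|u_j-u_j'|$ over the other nonzero increments. Using all the processes gives
$$\Psi(\pi)\le2\sum_{\mu\to\mu'}\sum_{u,u'}\sqrt{\pi(\mu,u)\pi(\mu',u')}\,e^{-D/32}.$$
Terms with $D=0$ have $u=u'$, and they total at most $\Lambda_k$. All other terms have $D\ge\delta^2$, and they total $o(1)$ by the Schur test. This proves (b).

Part (a) and the degree bound give $\Psi\le Ck$, so $\kappa(0)<\infty$. The ordering of the constants follows from inclusion of the sets of priors.

For the lower bound on $\kappa(\infty)$, take $k=2m-1$ and start with all even increments equal to 3 and all odd increments equal to 0. The odd increments can move independently along $-1,0,1$. The graph thus contains a Cartesian product of $m$ three-vertex paths, so $\Lambda_k\ge m\sqrt2$. Letting $m\to\infty$ gives $\kappa(\infty)\ge1/\sqrt2$.

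For the upper bound, keep only merges at $i$ and $i+1$. A vertex incident to both types has $(d_i,d_{i+1})=\pm(1,1)$. Up to sign, its component is contained in the path
$$(-1,2),\ (0,\tfrac32),\ (1,1),\ (\tfrac32,0),\ (2,-1).$$
All other components are paths with at most three vertices. The five-vertex path has norm $\sqrt3$, so $\Lambda_k\le\lceil k/2\rceil\sqrt3$. Hence $\kappa(\infty)\le\sqrt3/2$. ∎

**Lemma A.3.** *For fixed $\ell$, there is a randomized local rule whose error probability is at most $\{\ell\kappa(\delta_0)+o(1)\}p$ for every signal.*

*Proof.* Take the window to be $(0,\ell]$. Constants may depend on $\ell$, and all error terms are uniform in the priors.

The action space is finite and the model is dominated. Randomized rules therefore form a weak-star compact convex set, on which each risk is continuous and affine. By the minimax theorem (Sion (1958)), the minimax risk is attained and equals the supremum of the Bayes risks over finitely supported priors. It suffices to bound the Bayes risk of one such prior $\pi$.

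For a finitely supported measure $\nu$ on signals, with mass $|\nu|$, define
$$\tilde p_\nu=\sum_f\nu(f)\,p_f\,1\{f\text{ is plausible}\},\qquad \mathcal O(\nu,\nu')=\int\min(\tilde p_\nu,\tilde p_{\nu'}),$$
where $p_f$ is the density of the data in the window. The overlap $\mathcal O$ is subadditive in each argument.

Call $\nu,\nu'$ *opposed* if every pair of signals from their supports has an approximate obstruction in $[5,\ell-5]$. Let
$$M=\sup\frac{\mathcal O(\nu,\nu')}{p\sqrt{|\nu||\nu'|}},$$
taken over opposed nonzero measures. Trivially $M\le1/p$.

*Step 1: ranking.* For $z\in(0,1)$, put $V=(z,z+\ell-1]$ and divide $V$ into cells of width $1/200$. The *class* of a signal is the set of cells containing its jumps. The number of classes is bounded, and patterns in the same class are compatible.

Two classes *conflict* if they contain incompatible patterns. Replacing signals by others in the same classes changes each gap within $V$ by less than $0.01$. Thus measures supported on conflicting classes are opposed.

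Let $\pi_c$ be the restriction of $\pi$ to class $c$. Rank the classes by $\tilde p_{\pi_c}$, breaking ties in a fixed order. Select all patterns in those classes that are not outranked by a conflicting class. This is a local rule. By (2.3), its Bayes risk is at most
$$p/S+\sum_{\{c,c'\}\text{ in conflict}}\mathcal O(\pi_c,\pi_{c'}). \tag{A.5}$$

*Step 2: labels.* Let $m$ be the least multiple of 200 with $m\ge S^{7/4}$, and let $\eta=1/(2\lceil S^{1/2}\rceil)$. Divide $V$ into *position cells* of width $1/m$. For $z'\in(0,1)$, divide the range of levels into half-open cells with ends in $\eta(z'+\mathbb Z)$.

The *nominal value* of a level is the multiple of $\eta$ in its cell. This rounding is monotone and commutes with translation by $1/2$. In particular, jumps of size at least 1 remain so. The *label* of a signal lists the position cells of its jumps in $V$ and the nominal levels of its segments meeting $V$. A label determines a class.

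Call a signal *regular* if it satisfies the following conditions:

- Its jumps are at least $1/\log S$ from the ends of $V$.
- Its jumps in $V$ are at least $S^{-15/8}$ from the ends of the position cells.
- Its levels on $V$ are at least $S^{-3/4}$ from the ends of the level cells.

If $z,z'$ are independent and uniform, any given signal is irregular with probability at most $\epsilon_S=C/\log S$.

Suppose $f,g$ are regular, are both plausible, and have an approximate obstruction in $[5,\ell-5]$. By (A.3), Lemma A.1 applies with $\zeta=O(S^{-2}\log S)$. Let $f$ be the signal that jumps at $t$.

Consider a jump of either signal in $V$ other than the five located by that lemma. Let $e$ be its distance to the nearest jump of the other signal. By (A.2), it contributes at least $\min(e,1/\log S)/2$ to the left side of (A.1). Hence $e=O(\zeta)$. Every segment meeting $V$ does so in length at least $1/\log S$. So (A.1) also shows that corresponding levels of $f$ and $g+sh_t/2$ differ by $O(\sqrt{\zeta\log S})=o(S^{-3/4})$.

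Regularity now forces an exact relation between the labels. The label $\beta$ of $f$ has three consecutive jump cells one unit apart, with a nominal jump of size exactly 1 in the middle cell. The label $\beta'$ of $g$ is obtained by deleting that cell and averaging the two adjacent nominal levels. Write $\beta\to\beta'$ for this relation, and $\beta\sim\beta'$ if it holds in either direction. Each label has at most $2\ell$ neighbors.

Let $\nu_\beta$ be the restriction of $\nu$ to regular signals with label $\beta$, and let $\nu_{\rm irr}$ be its irregular part. For opposed measures, subadditivity gives
$$\mathcal O(\nu,\nu')\le\sum_{\beta\sim\beta'}\mathcal O(\nu_\beta,\nu'_{\beta'})+Mp\Big(\sqrt{|\nu_{\rm irr}||\nu'|}+\sqrt{|\nu||\nu'_{\rm irr}|}\Big). \tag{A.6}$$

*Step 3: one merge.* A *chain* of a label is a maximal run of consecutive jump cells that are congruent modulo 1. Suppose $\beta\to\beta'$. The deleted cell is interior to a chain, whose first and last cells are at some distance $k+1$.

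The $k+2$ successive unit translates of the first cell each contain the same number $w+1$ of possible change-point positions. Call the $w$ observations between these positions a *zone*, and put $W=\delta^2w\le S^{1/4}$. With nominal levels, the zone observations multiplied by $\delta$ are the increments of (3.1) over intervals of length $\delta^2$. These increments are sufficient for lattice offsets. The spacing condition gives the required ordering of the offsets. The two labels give vectors $\mu\to\mu'$ in $\mathcal V_k$, merged at some $i$.

On each side of zone $i$ there are $L-w$ observations before the next zone. Let $Z$ be the standardized difference of their sums, signed according to the deleted jump. It has variance 1 and, for each signal, is independent of the zones. Its mean is zero under $\beta'$ and at least $2\gamma$ under $\beta$, where
$$\gamma^2=(S^2-W)/8.$$
Let $q,q'$ be the mixture densities of the zone data under $\nu_\beta,\nu'_{\beta'}$. Decide for $\beta$ when $Z>\gamma+(2\gamma)^{-1}\log(q'/q)$. For every real $x$,
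$$\bar\Phi(\gamma+x)\le e^{-\gamma x}\varphi(\gamma)/\gamma.$$
The overlap is at most the sum of the two weighted errors of this test. Therefore
$$\mathcal O(\nu_\beta,\nu'_{\beta'})\le\frac{2\varphi(\gamma)}\gamma\int\sqrt{qq'}=\{2+o(1)\}\,p\,e^{W/16}\int\sqrt{qq'}.$$

Replacing true levels by nominal levels moves the mean of the zone data by a squared distance at most $\ell W\eta^2=O(S^{-3/4})$. Under the true law, the resulting log likelihood ratio exceeds $S^{-1/8}$ with probability at most $e^{-cS^{1/2}}$. Thus $q$ is at most $e^{S^{-1/8}}$ times its nominal version $q^\circ$, plus a nonnegative function of mass at most $e^{-cS^{1/2}}|\nu_\beta|$. The same holds for $q'$. Since $W\le S^{1/4}$, the Cauchy–Schwarz inequality gives
$$\mathcal O(\nu_\beta,\nu'_{\beta'})\le\{2+o(1)\}\,p\,e^{W/16}\int\sqrt{q^\circ q'^\circ}+o(p)\sqrt{|\nu_\beta||\nu'_{\beta'}|}. \tag{A.7}$$

*Step 4: bounding $M$.* By (A.7), Lemma A.2(a) and the bound on the number of neighbors, the sum in (A.6) is at most $Cp\sqrt{|\nu||\nu'|}$. Average (A.6) over $z,z'$ and take the supremum over opposed measures. This gives
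$$M\le C+2M\sqrt{\epsilon_S}.$$
Because $M$ is finite and $\epsilon_S\to0$, we conclude that $M=O(1)$.

*Step 5: summation.* Choose $z,z'$ so that $|\pi_{\rm irr}|\le\epsilon_S$. Since the number of classes is bounded, (A.5) and (A.6) bound the Bayes risk by
$$o(p)+\sum_{\beta\to\beta'}\mathcal O(\pi_\beta,\pi_{\beta'}).$$
The last terms in (A.7) sum to $o(p)$.

Group the labels by the list of first and last cells of their chains. A merge preserves this list. Fix a group of prior mass $a$ and one of its chains, with $k$ interior sites. Sum (A.7) over the merges in that chain. The part of the label outside the chain is unchanged by these merges, and can be summed out using $\sum\sqrt{x_jy_j}\le(\sum x_j\sum y_j)^{1/2}$. The main terms are then at most $\{1+o(1)\}pa\Psi(\pi')$ for a lattice prior $\pi'$. By Lemma A.2(b), this is at most
$$pa\{(k+2)\kappa(\delta_0)+o(1)\}.$$
A chain spans length $k+1$, and distinct chains are at least one unit apart. Their values of $k+2$ therefore add to at most $\ell$. Summing over chains and groups proves the lemma. ∎

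**Lemma A.4.** *Let finitely many events $A_i$ each be determined by a subset of a family of independent variables. Call two events neighbors if their subsets meet. Suppose that each event and its neighbors have total probability at most $\epsilon\to0$. Then*
$$\mathbf P\Big(\bigcap_iA_i^c\Big)\ge\exp\Big\{-(1+O(\epsilon))\sum_i\mathbf P(A_i)\Big\}.$$

*Proof.* The Lovász local lemma (Alon and Spencer (2008), Lemma 5.1.1) gives the lower bound $\prod_i(1-x_i)$ whenever $0\le x_i<1$ and $\mathbf P(A_i)\le x_i\prod_{j\text{ neighbor of }i}(1-x_j)$. For $\epsilon\le1/4$, take $x_i=(1+4\epsilon)\mathbf P(A_i)$. ∎

**Proof of Theorem 1.**

*Attainability.* Let $\mathcal G$ be the event that the extension in Section 2.1 is valid and that, in every window, the true signal is plausible and its pattern is selected. By (2.4), $\mathcal G\subset\mathcal E$. Randomize independently in different windows. Each window meets at most two others, so (2.3) and Lemmas A.3 and A.4 give
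$$-\log\mathbf P_\theta(\mathcal G)\le\Big\{\frac\ell{\ell-12}\kappa(\delta_0)+o(1)\Big\}Np$$
uniformly in $\theta$. Let $\ell\to\infty$ slowly enough.

*Localization.* Choose a window whose core contains $\tau_i/L$. With probability tending to one, $\|\xi\|_*\le0.05$ there. By (A.3), every plausible signal is then at squared distance $d_V^2<3/16$ from the truth.

On $\mathcal G$, the $i$th point of a survivor is at a distance $e\le3/4$ from $\tau_i/L$, and the two points are consecutive in the merged list. By (A.2), $e(1-e)<3/16$, so $e<1/4$. Hence $\hat\tau_i$ maximizes $|D_h|$ over a range that contains $\tau_i$ and lies within distance $h$ of it.

The rest follows the single-change argument of Hao, Niu and Zhang (2013). By symmetry let the jump be $\Delta\ge\delta$. Kolmogorov's inequality shows that, with probability $1-O(S^{-2})$, the noise in $D_h$ is below $\Delta/2$ in modulus within distance $h$ of $\tau_i$. The maximum is then attained at a positive value. For $0<j\le h$, the difference $h\{D_h(\tau_i\pm j)-D_h(\tau_i)\}$ equals $-j\Delta$ plus a centered random walk with step variance 6. By the Hájek–Rényi inequality, the probability that it is nonnegative for some $j>x/\delta^2$ is at most $12/x$ on each side. This proves (3.4).

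*Converse.* Fix $k,W,\pi$ allowed in (3.2). Merges preserve $(\mu_0,\mu_{k+2})$, and $\Psi$ is additive over the values of this pair. We may therefore assume that the pair is constant on the support of $\pi$.

Put $w=\lfloor W/\delta^2\rfloor=o(L)$. Form a block of $(k+2)L+w$ observations, with levels $\delta\mu_j$ and with the increment $\delta d_j$ placed at $jL+\lfloor u_j/\delta^2\rfloor$. After an initial segment of length $L$, concatenate independent such blocks. Translate their levels so that they join without further jumps, and extend the last segment to $n$. The resulting mean belongs to $\Theta(L,\delta)$, and there are $\{1+o(1)\}N/(k+2)$ blocks.

Change points in different blocks are at least $L$ apart. Sure coverage therefore determines the number of change points in each block. We bound the Bayes error for this number.

Define zones as in Lemma A.3. Let $T$ be the vector of standardized sums over the $k+1$ stretches between consecutive zones. Given $(\mu,u)$, it is independent of the zones and has law
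$$\mathcal N\big(\delta\sqrt{L-w}\,(\mu_1,\dots,\mu_{k+1}),\ \mathrm{Id}\big).$$
For each merge $\mu\to\mu'$ in the support, consider the ball of radius $\sqrt S$ about the midpoint of the two means of $T$. The vector $(\mu+\mu')/2$ has exactly one increment of modulus $1/2$, so it determines the merge. The support is finite, so these balls are disjoint for large $S$.

On each ball the counts for $\mu$ and $\mu'$ differ. The error density of any decision is therefore at least the smaller of their weighted densities. The two means of $T$ are $2\gamma$ apart, where $\gamma^2=(S^2-\delta^2w)/8$. Write the coordinate along the line joining them as $\gamma+x/\gamma$, measured from the mean under $\mu'$. Restrict to $|x|\le\gamma$ and integrate out the orthogonal coordinates. The ball contributes at least
$$\{1-o(1)\}\frac{\varphi(\gamma)}\gamma\int\!\!\int_{|x|\le\gamma}\min(qe^x,q'e^{-x})\,e^{-x^2/(2\gamma^2)}\,dx,$$
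where $q,q'$ are the weighted zone densities and the outer integral is over the zone data.

These densities correspond to (3.1) with rounded offsets. If $\delta\to0$, the drifts converge in $L^2$, so the densities, realized on Wiener space, converge in $L^1$ to $q_\mu,q_{\mu'}$. In the other two regimes no rounding occurs. Now use Fatou's lemma, $\varphi(\gamma)/\gamma\sim pe^{W/16}$, and
$$\int_{\mathbb R}\min(qe^x,q'e^{-x})\,dx=2\sqrt{qq'}.$$
The Bayes error in one block is at least $\{\Psi(\pi)-o(1)\}p$. The blocks are independent under the posterior, so
$$-\log P^*\ge\Big\{\frac{\Psi(\pi)}{k+2}-o(1)\Big\}Np.$$
Taking the supremum proves (3.3). The bounds on $\kappa$ are Lemma A.2(c). ∎

Corollary 1 follows from $p\sim2\pi^{-1/2}S^{-1}e^{-S^2/16}$. For Remark 1, the converse with $W=0$ applies to every $\delta$, and every lattice prior is allowed in $\kappa(0)$.

We now adopt the assumptions of Theorem 2. Since $1\le L/r\le S^2$ eventually, $\lambda/S\to\alpha$. Also $K/N\to0$, and $(1-\alpha)^2<1/8$ implies
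$$S^Cp=o(p_K)\qquad\text{for every fixed }C. \tag{A.8}$$
Define
$$U^+=\frac1r\sum_{|j|<L}e^{S(Z_j-\lambda)},\qquad U^\circ=\frac1r\sum_{0\le j<r}e^{S(Z_j-\lambda)}.$$
The summands, including the factor $1/r$, are those with the positive sign in (2.5).

**Lemma A.5.** *Let the mean be $\delta1_{(0,L]}$.*

*(a) $\mathbf E\min(1,1/U^\circ)=O(p_K)$. The same holds with $-r<j\le0$ in the sum.*

*(b) Let $U$ be $U^+$, or $U_B$ with $B\supset(-L,L)\cap\mathbb Z$ and $|B|=O(L)$. Let $\phi$ have finitely many discontinuities and satisfy $0\le\phi(x)\le C\min(1,1/x)$. Then*
$$\frac{\mathbf E\phi(U)}{p_K}\to A\,\alpha(1-\alpha)\int_0^\infty\phi(x)x^{-\alpha}dx.$$

*(c) If $\delta\to0$, then $A=1/\Gamma(\alpha)$.*

*Proof.* The variable $v=S(Z_0-\lambda)$ has density
$$\{1+o(1)\}(1-\alpha)\,p_K\exp\{(1-\lambda/S)v-v^2/(2S^2)\}, \tag{A.9}$$
where the $o(1)$ does not depend on $v$. For $|j|<L$, regression on $Z_0$ gives
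$$S(Z_j-\lambda)=(1-|j|/L)\,v-(\lambda/S)\delta^2|j|+G_j.$$
The vector $(G_j)$ is centered normal and independent of $v$, and $\operatorname{Var}G_j\le2\delta^2|j|$.

For $|j|<r$ we have $\delta^2|j|<1$. Jensen's inequality then gives $\mathbf E(1/U^\circ\mid v)\le Ce^{-3v/4}$ for $v\ge0$. The coefficient $1-\lambda/S$ tends to a point of $(0,1/2)$. Thus $\mathbf E\{\min(1,1/U^\circ)\mid v\}$ times (A.9), divided by $p_K$, has an integrable bound. This proves (a) and supplies the domination needed in (b).

For $0\le j<L$,
$$G_j=\delta\sum_{i=1}^j(\varepsilon_{L+i}-\varepsilon_i)+\frac{\delta^2j}S\,L^{-1/2}\sum_{i=1}^L\varepsilon_i,$$
and negative $j$ is symmetric. On each side the first term is $\sqrt2$ times a Brownian motion sampled at $\delta^2|j|$. The two motions are independent up to time $\delta^2\lfloor L/2\rfloor\to\infty$. The second term is $o_P(1)\delta^2|j|$.

Since $B(s)/s\to0$, the summands with $\delta^2|j|>s_0$ are negligible in probability as $s_0\to\infty$, uniformly for large $S$. The remaining sum is a Riemann sum, a finite sum, or eventually the single term $j=0$, according to the regime. Hence, for fixed $v$, $U^+$ converges in law to $e^vI$.

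Given $Z_0\ge0$, each term of $U_B-U^+$ has expectation at most $K/(4n)$. Their total is $O_P(K/N)=o_P(1)$. Dominated convergence now gives the limit
$$(1-\alpha)\int e^{(1-\alpha)v}\,\mathbf E\phi(e^vI)\,dv,$$
and the substitution $x=e^vI$ proves (b).

Dufresne (1990) showed that $\int_0^\infty e^{\sqrt2B(s)-\alpha s}ds$ is distributed as the reciprocal of a Gamma$(\alpha,1)$ variable. For $\delta_0=0$, the beta–gamma decomposition therefore gives $1/I\overset d=GQ(1-Q)$. Here $G\sim$ Gamma$(2\alpha,1)$ and $Q\sim$ Beta$(\alpha,\alpha)$ are independent. Thus
$$\mathbf EI^{\alpha-1}=\frac{\Gamma(1+\alpha)}{\Gamma(2\alpha)}\cdot\frac{\Gamma(2\alpha)}{\Gamma(\alpha)^2}=\frac\alpha{\Gamma(\alpha)}.\qquad∎$$

Write $\mathbf E_0$ for expectation under mean zero, and $\mathbf E_{j,\pm}$ for expectation under mean $\pm\delta1_{(j,j+L]}$. Because (2.5) is a sum of likelihood ratios,
$$\mathbf E_0\{U_B\,\phi(U_B)\}=\frac K{4n}\sum_{j\in B}\sum_\pm\mathbf E_{j,\pm}\phi(U_B). \tag{A.10}$$

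**Proof of Theorem 2.**

*Converse.* Divide the data into $\lfloor N/b\rfloor$ blocks of length $bL$, and give any remainder mean zero. In each block independently, choose each mean $\pm\delta1_{(j,j+L]}$, for $j\in B=\{L,\dots,(b-2)L-1\}$, with probability $K/(4n)$. Otherwise choose mean zero, which has probability $1-o(1)$.

The expected number of nonzero blocks is at most $(1-3/b)K/2$. By Chernoff's bound, $\mathbf P(J>K)\le e^{-c_bK}=o(p_K)$ for some $c_b>0$.

Sure coverage determines which blocks are nonzero. The Bayes error for one block is at least $\{1-o(1)\}\mathbf E_0\min(1,U_B)$. Apply (A.10) with $\phi(x)=\min(1,1/x)$. Lemma A.5(b) applies to the $(b-5)L$ positions at least $L$ from the ends of $B$. The Bayes error is therefore at least
$$\{A-o(1)\}(b-5)Kp_K/(2N).$$
By independence, $P_K^*$ is at most the product of the blockwise Bayes success probabilities, divided by $\mathbf P(J\le K)$. Thus
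$$-\log P_K^*\ge\{1-5/b-o(1)\}AKp_K/2.$$
Let $b\to\infty$.

*Attainability.* Let $X$ be the true pattern, including $0$ and $N$. Split it into *clusters* at gaps longer than $R$. A cluster is *inner* if it contains neither $0$ nor $N$. Fix $b$ and $c\in(1/2,1)$. We list the events to be avoided.

(i) *Inaccurate baselines.* The noise in a given baseline exceeds $S^{-3/2}L^{-1/2}$ in modulus with probability at most $2e^{-S^3/2}$. Since $N=Ke^{O(S^2)}$, these probabilities total $o(Kp_K)$. Outside these events, baseline noise changes each statistic by a factor between $c$ and $1/c$.

(ii) *False seeds.* If $ib$ is farther than $R$ from $X$, a seed there requires $U_{B_i}>c$ for pure noise. Apply (A.10) with $\phi(x)=x^{-1}1(x>c)$. Use Lemma A.5(a) for the $2L$ positions near the ends of $B_i$, and Lemma A.5(b) for the others. These probabilities total at most
$$\tfrac12Kp_K\{A(1-\alpha)c^{-\alpha}+C/b+o(1)\},$$
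with $C$ independent of $b$.

(iii) *Missed inner clusters with two points.* Let the points be $\tau<\tau'$ in the original units, and let the three levels be $\mu_-,\mu,\mu_+$. By reflection and a change of sign, assume $\mu-\mu_-\ge|\mu-\mu_+|$. Then $\mu_+\ge\mu_-$, so
$$\theta-\mu_-\ge\delta1_{(\tau,\tau+L]}\qquad\text{on }(\tau-L,\tau+2L].$$
The set $B_i$ with $ibL\le\tau<(i+1)bL$ contains all $j$ with $|j-\tau|<L$, and its left baseline estimates $\mu_-$. By monotonicity, a seed is placed unless a copy of $U^+$ in Lemma A.5 is at most $1/c$. There are at most $K/2$ such clusters, so these probabilities total at most
$$\tfrac12Kp_K\{A\alpha c^{\alpha-1}+o(1)\}.$$

(iv) *Other missed inner clusters.* Each has two independent chances to produce a seed. If it has at least three points, with first point $\tau$ and last point $\tau'$, use the left baseline and the terms $\tau-r<j\le\tau$, together with the mirror image at $\tau'$. The noise variables involved are disjoint because $\tau'-\tau\ge2L$. If it has a single point $\tau$, use the left baseline and the terms $\tau\le j<\tau+r$, together with their mirror image. These use noise on opposite sides of $\tau$.

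In each case, monotonicity and Lemma A.5(a) bound the probability that one such partial sum is at most $1/c$ by $O(p_K)$. The total over clusters is $O(Kp_K^2)$.

Outside (i)–(iv), every seed is within $R$ of $X$, and every cluster is within $R$ of a seed.

(v) *Missing flags.* At a grid point nearest to a true jump, the flag statistic has mean at least $0.995$ in modulus and standard deviation at most $2/S$. It fails to flag with probability at most $\bar\Phi(0.3725S)\le p$. Outside these events and the preceding ones, all such flags are retained. Every true jump then lies in an active core.

(vi) *Long false extensions.* Suppose a retained flag is farther than $30R$ from $X$. Its path to a seed crosses an interval $[x+2R,x+30R]$, or its mirror image, with $x\in X$. This interval lies in a segment of length more than $60R$, and it contains nine flags with disjoint averaging ranges.

A signed sum of their statistics exceeds $9/4$, while each such sum is centered with standard deviation at most $6/S$. For each $x$ and side, a union bound gives probability at most $(CR)^9\bar\Phi(3S/8)=o(p)$. Outside these events, all active windows lie within $31R$ of $X$.

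(vii) *Local errors.* There are $O(KR)$ windows within $31R$ of $X$. In each, the true signal is implausible or its pattern is omitted with probability $O(p)$, by (2.3) and Lemma A.3.

Let $\mathcal G$ be the event that the extension is valid and none of the listed events occurs. On $\mathcal G$ the true pattern is a survivor, so $\mathcal G\subset\mathcal E$. By (A.8), items (v)–(vii) have total probability $o(Kp_K)$.

Each listed event is determined by the noise on at most two intervals of rescaled length $O(R)$, together with its own randomization. It has polynomially many neighbors in $S$, and all the probabilities are exponentially small in $S^2$. Lemma A.4 gives
$$-\log\mathbf P_\theta(\mathcal G)\le\tfrac12Kp_K\{A(1-\alpha)c^{-\alpha}+A\alpha c^{\alpha-1}+C/b+o(1)\}$$
uniformly in $\theta$. Let $c\to1$, and let $b\to\infty$ slowly enough. This proves (3.5). The proof of (3.4) is unchanged, and the stated values of $A$ follow from Lemma A.5(c) and from $I=1$. ∎
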